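\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\textbf{Fixed Effects or Sequential Unconfoundedness:\\ The Exact Limit of Double Robustness\\ For Panel Data With Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask whether one estimator can be valid under both leading approaches to panel data in which treatments respond to past outcomes: sequential unconfoundedness, and the fixed effects model with sequentially exogenous shocks. For static effects, we find the smallest worst-case bias under the second approach among all estimators that are consistent under the first. With unit effects bounded by one, it equals twice the product of the ranges of the propensity scores in the periods after the target period. Exact double robustness is therefore impossible in general, but under overlap the bias can be made exponentially small in the number $L$ of follow-up periods. One backward pass of inverse propensity weighted regressions attains the bound. It yields root-$n$ confidence intervals that are valid under either approach once $L$ is of order $\log n$, and this order is necessary. For effects that last $m$ periods, we find a sharp threshold at $m=(\log L)/K$, where $K$ is an explicit function of overlap. Below it the bias can be driven to zero. Above it, no such estimator asymptotically improves on the worst case of plain inverse propensity weighting.
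\end{abstract}

\section{Introduction}

Treatments in panel data often respond to past outcomes. Workers enter training after their earnings fall, and governments change policy after a recession. Researchers have two standard ways to handle such feedback. The first is to estimate a regression of the form
\begin{equation}\label{eq:ab}
Y_{it}=\alpha_i+\lambda_t+\tau W_{it}+\epsilon_{it},\qquad
\E[\epsilon_{it}\mid W_{i1},\dots,W_{it},Y_{i1},\dots,Y_{i,t-1}]=0,
\end{equation}
with lagged variables as instruments \citep{AH82,AB91}. This allows selection on the unobserved unit effect $\alpha_i$, but it relies on the outcome model. The second is to assume that $W_{it}$ is as good as random given the observed past, and to use inverse propensity weighting (IPW) or a related method \citep{R86,BRS21}. This needs no outcome model, but it rules out selection on $\alpha_i$. The two approaches can give different answers, and the researcher is usually told to choose between them \citep{AP09,DL19,IK19}.

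Without feedback, the choice can be avoided. \citet{AILL24} show that a suitably weighted two-way fixed effects regression is consistent if either the assignment model or the regression model is correct. However, their assignment model excludes dependence on past outcomes, even under a known protocol, and their regression model requires strict exogeneity. They suggest that design-based methods might be combined with dynamic panel regressions in a similar way.

In this paper, we determine how far that program can go. Consider the average effect in period $t$ of a panel with $T$ periods, and suppose for now that effects are static. Among all estimators that are consistent under sequential unconfoundedness, let $\Delta$ be the smallest worst-case asymptotic bias under the fixed effects model with $|\alpha_i|\le1$. We call $\Delta$ the price of design robustness. In Section~\ref{sec:known} we prove that
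\begin{equation}\label{eq:headline}
\Delta=2\prod_{s=t+1}^{T}\rho_s,
\end{equation}
where $\rho_s$ is the length of the interval in which the period-$s$ propensity score can vary. Plain IPW has worst-case bias $2$. Each follow-up period multiplies the attainable bias by $\rho_s$, and no estimator, linear or not, does better. The formula also holds for each individual protocol that responds only to the last outcome, or only to the last treatment.

In Section~\ref{sec:unknown} we turn to estimation when the propensity scores are unknown and possibly misspecified. Our estimator runs one weighted regression per period, moving backward in time, and updates an estimate of $\alpha_i$ after each. Its bias is bounded by the error of the assignment model times the sum of the error of the outcome model and an exponentially small term. With $L=T-t$ of order $\log n$, a single Wald interval is valid under either model. The outcome model may include unit-specific treatment effects on which units select.

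In Section~\ref{sec:dynamic} we allow effects to last for $m$ periods. If the propensity scores lie in $[c,1-c]$, the price jumps from $0$ to $2$ as $m$ crosses
\[
\frac{\log L}{K},\qquad K=\frac12\log\frac1{4c(1-c)}.
\]
This threshold says exactly how much carryover can be present before a persistent effect becomes indistinguishable from persistent heterogeneity. For geometrically decaying effects, the price is polynomial in $L$, and we find the exponent.

Our results are related to the literature on double robustness \citep{RRZ94} for panel data, surveyed by \citet{AI24}. The closest papers are \citet{AILL24} and \citet{AI22}, which work without feedback. \citet{H26} proves a double robustness property of the first-difference regression with a constant effect. \citet{MTT26} show that the usual instrumental variable estimand for dynamic panels need not be a convex average of effects under sequential unconfoundedness. Our lower bounds show that no other estimator can fully reconcile the two models, and our upper bounds show how close one can come.

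We also connect to methods that handle selection on both unit effects and past outcomes in long panels. \citet{BY21} put fixed effects in a parametric propensity score. \citet{AH23}, \citet{WX26}, and \citet{Z26} learn the latent heterogeneity from long pretreatment histories. The last two maintain a latent factor model for outcomes whichever selection mechanism operates. They allow unrestricted carryover after adoption, which we do not. In exchange, we need no outcome model under unconfoundedness beyond the limit on carryover, our bounds hold for every $T$, and we never estimate $\alpha_i$ consistently.

Finally, our construction borrows several ideas. Removing $\alpha_i$ with future outcomes goes back to the forward deviations of \citet{AB95}. We use those outcomes as negative controls \citep{S16}, which they become only after reweighting, as in the constraints of \citet{R86} and \citet{VP90}. The weights come from the splitting device of \citet{N78}. Exponentially shrinking bounds within a fixed effects model appear in \citet{CFHN13}; see \citet{C22} and \citet{B25} on identification failures under feedback. To our knowledge, the limits of robustness across the two models have not been derived before.

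Throughout, $\|X\|_p=(\E|X|^p)^{1/p}$, $|\cdot|$ is the Euclidean norm, and $I(\cdot)$ is an indicator. The constant treatment paths are $\one$ and $\zero$. We write $\P_n$ for the average over $n$ i.i.d.\ units, and usually omit the unit index. All proofs are in the appendices.

\section{Backward IPW With Known Assignment Mechanisms}\label{sec:known}

In each period $s=1,\dots,T$ we observe covariates $X_s$, then a binary treatment $W_s$, then an outcome $Y_s$. Let $H_s$ collect everything observed before $W_s$. Covariates may respond to the past in any way. The potential outcomes $Y_s(\w)$, $\w\in\{0,1\}^s$, are bounded random variables, with no common bound unless we state one, and $Y_s=Y_s(W_1,\dots,W_s)$. The propensity score is
\[
\pi_s(d)=\P(W_s=d\mid H_s),\qquad d\in\{0,1\}.
\]
It is determined by the law of the observed data, so in this section we treat it as known.

\subsection{Two causal frameworks}

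A model is a set of joint laws of the observed and latent variables. The \emph{design model} $\cD$ imposes sequential unconfoundedness. With $\mathcal Y$ denoting the array of all potential outcomes,
\begin{equation}\label{eq:D}
\P(W_s=d\mid H_s,\mathcal Y)=\pi_s(d)\qquad\text{for all }s,d.
\end{equation}
The \emph{fixed effects model} $\cF$ requires that, for a random variable $\alpha$ with $|\alpha|\le1$ and constants $\lambda_s(\w)$,
\begin{equation}\label{eq:F}
Y_s(\w)=\alpha+\lambda_s(\w)+\epsilon_s(\w),\qquad \E[\epsilon_s(\w)\mid H_s,W_s]=0\qquad\text{for all }s,\w.
\end{equation}
This extends \eqref{eq:ab} to effects that vary freely over time. Treatment may depend on $\alpha$ and on past outcomes at once. The bound on $\alpha$ only fixes the scale.

We also consider the smaller model $\cF^+\subset\cF$ in which $\E[\epsilon_s(\w)\mid\alpha,H_s,W_s]=0$ and $|\epsilon_s(\w)|\le2$. In $\cF^+$, a long panel reveals $\alpha$.

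\subsection{Causal estimands and the price of design robustness}

Fix a target period $t$, let $L=T-t$, and define
\[
\tau_t=\E[Y_t(\one)-Y_t(\zero)].
\]
A functional $\Psi$ of the observed law is \emph{design-valid} if it equals $\tau_t$ at every law in $\cD$. The price of design robustness is
\begin{equation}\label{eq:price}
\Delta=\inf_{\Psi\text{ design-valid}}\ \sup_{\cF}\,|\Psi-\tau_t|.
\end{equation}
We define $\Delta^+$ in the same way with $\cF^+$ in place of $\cF$. We prove each lower bound by exhibiting a law in $\cD$ and a law in the fixed effects model that generate the same data. The lower bounds therefore apply to every estimator.

\subsection{Technical assumptions}

The following restrictions are imposed on both models.

\begin{assumption}[memory $m$]\label{as:memory}
Each $Y_s(\w)$ depends on $\w$ only through its last $m$ coordinates.
\end{assumption}

In this section $m=1$, which is the static setting of \citet{AILL24}. We write $Y_s(\w)$ also when $\w$ lists only the last $m$ treatments.

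\begin{assumption}\label{as:overlap}
There are constants $a_s(0),a_s(1)\ge0$ with $a_s(0)+a_s(1)\le1$ such that $\pi_s(d)\ge a_s(d)$ for all $s,d$. For $s\le t$, $a_s(d)<1$, and $\pi_s(d)>0$ on the event $\{W_1=\dots=W_{s-1}=d\}$.
\end{assumption}

The second sentence ensures that $\tau_t$ is identified in $\cD$. The propensity score in period $s$ lies in an interval of length
\[
\rho_s=1-a_s(0)-a_s(1).
\]
Staggered adoption is covered by taking $a_s(0)=0$. When $a_s(d)=c\in(0,1/2)$ for all $s$ and $d$, we say that \emph{overlap $c$} holds.

\subsection{Backward IPW functional}

The IPW formula for $\tau_t$ is $\E[AY_t]$, where, with $0/0=0$,
\[
A=\prod_{s\le t}\frac{I(W_s=1)}{\pi_s(1)}-\prod_{s\le t}\frac{I(W_s=0)}{\pi_s(0)}.
\]
In $\cF$ its bias is $\E[A\alpha]$, which can be as large as $\E|A|=2$. We correct it with an estimate of $\alpha$ built from later periods. Let $R_s=a_s(W_s)/\pi_s(W_s)\in[0,1]$. Start from $V_{T+1}=0$ and set
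\begin{equation}\label{eq:psi}
V_s=R_sY_s+(1-R_s)V_{s+1}\quad(s=T,\dots,t+1),\qquad \Psi^*=\E[A(Y_t-V_{t+1})].
\end{equation}

To interpret this, split the assignment in period $s$ into two parts. With probability $a_s(d)$, treatment $d$ is given regardless of the history. With the remaining probability $\rho_s$, the history is consulted. Given the data, $R_s$ is the probability that the first part was used. Thus $V_{t+1}$ is the expected outcome in the first follow-up period whose assignment ignored the history, or zero if there is none. In $\cD$, earlier treatments have no effect on this outcome. In $\cF$, it carries the unit effect. The correction fails only when no such period occurs, which has probability $\prod_{s>t}\rho_s$.

\subsection{The exact price}

Our main result says that this failure cannot be repaired.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{as:memory} and \ref{as:overlap} hold with $m=1$.
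\begin{enumerate}
\item[(a)] The price is $\Delta=2\prod_{s=t+1}^T\rho_s$, and $\Psi^*$ attains the infimum in \eqref{eq:price}.
\item[(b)] Restrict both models to one known protocol with $\pi_1(1)=g_1\in(0,1)$ and, for all $s\ge2$, either
\begin{itemize}
\item $\pi_s(1)=g_s(W_{s-1})$, where $g_s(1)>0$ and $g_s(0)<1$ for $s\le t$; or
\item $\pi_s(1)=g_s(Y_{s-1})$, where $0<g_s<1$ for $s\le t$.
\end{itemize}
Then $\Delta=2\prod_{s=t+1}^T(\sup g_s-\inf g_s)$.
\end{enumerate}
\end{theorem}

For the protocols in (b), exact double robustness is possible if and only if the propensity score is constant in some follow-up period. Approximate double robustness is much cheaper. If the propensity scores lie in $[1/4,3/4]$, ten follow-up periods divide the worst-case bias of IPW by $1024$.

The least favorable laws in Theorem \ref{thm:exact} allow the shocks to be correlated with $\alpha$. Ruling this out adds moment conditions and makes $\alpha$ learnable. The next result shows that the gain is exactly of order $\sqrt T$.

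\begin{theorem}\label{thm:plus}
With $m=1$ and overlap $c$,
\[
\frac c3\cdot\frac{(1-2c)^L}{\sqrt T}\ \le\ \Delta^+\ \le\ \frac3{c^2}\cdot\frac{(1-2c)^L}{\sqrt T}.
\]
The lower bound is given by a pair of laws with binary outcomes. In the first, treatments follow a known Markov chain independent of the potential outcomes. In the second, treatment has no effect, outcomes are i.i.d.\ given $\alpha$, and $\P(W_s=d\mid\alpha,H_s)\ge c/3$.
\end{theorem}

Periods before the target period thus reduce the price polynomially, while periods after it reduce the price exponentially.

\subsection{Discussion}

The first law in Theorem \ref{thm:plus} is a randomized experiment without feedback, of the kind studied by \citet{AILL24}. Hence no estimator retains their exact double robustness once the outcome model allows feedback.

Theorem \ref{thm:exact} also has a reading in terms of testability. Suppose that the truth is in $\cF$ and that the observed law is compatible with $\cD$. Then $\Psi^*=\E[AY_t]$, so plain IPW is within $\Delta$ of the truth. Any larger bias from selection on $\alpha$ must show up in the data.

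\begin{remark}
In a staggered rollout with fixed adoption probabilities, $g_s(1)=1$ and $g_s(0)$ is the adoption hazard. Part (b) gives $\Delta=2\,\P(W_T=0\mid W_t=0)$. Exact double robustness is then possible if and only if every unit is treated by the end of the panel.
\end{remark}

\begin{remark}
Under overlap $c$, the same pair of laws is least favorable for every $t$. The price for a weighted average $\sum_t\xi_t\tau_t$ with $\xi_t\ge0$ is therefore $2\sum_t\xi_t(1-2c)^{T-t}$. For equal weights it is $\{1-(1-2c)^T\}/(cT)$, which comes almost entirely from the last few periods.
\end{remark}

\begin{remark}
Strict exogeneity with unrestricted serial dependence cannot replace \eqref{eq:F}. Let $Y_{t-1}$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $W_t$ equal $|Y_{t-1}|$ flipped independently with probability $c$, and let $Y_t=|Y_{t-1}|-c-(1-2c)W_t$. All other treatments are independent fair coins, and all other outcomes are zero. This law is in $\cD$ with $\tau_t=-(1-2c)$. It also satisfies $\E[Y_s\mid W_1,\dots,W_T]=0$ for all $s$, so it fits a strictly exogenous model with no effect. The discrepancy does not shrink with $L$.
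\end{remark}

\section{Backward IPW Estimator With Unknown Assignment Mechanisms}\label{sec:unknown}

We now allow a fixed memory $m\le t$ and assume overlap $c$. The researcher uses working propensity scores $e_s(d)=e_s(d\mid H_s)\ge c$, which may be wrong.

\subsection{The estimator}

Fix an integer $0\le J\le L/m$. For $j=0,\dots,J$, define the block of periods, its treatments, and its last outcome by
\begin{equation}\label{eq:blocks}
\mathcal I_j=\{t+(j-1)m+1,\dots,t+jm\},\qquad B_j=(W_s)_{s\in\mathcal I_j},\qquad Z_j=Y_{t+jm}.
\end{equation}
Choose a nonempty set $\S\subset\{0,1\}^m$ and coefficients $v(\w)$ with $\sum_{\w\in\S}|v(\w)|\le2$. The estimand and the weights are
\[
\theta=\sum_{\w\in\S}v(\w)\E[Y_t(\w)],\qquad R_j=I(B_j\in\S)\prod_{s\in\mathcal I_j}\frac{c}{e_s(W_s)}\in[0,1].
\]
The backward IPW (BIPW) estimator starts from $V_{J+1}=0$ for every unit and repeats two steps for $j=J,\dots,0$.
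\begin{enumerate}
\item Regress $Z_j-V_{j+1}$ on the indicators $I(B_j=\w)$, $\w\in\S$, with weights $R_j$. Call the coefficients $\mu_j(\w)$ and the residual $u_j=Z_j-V_{j+1}-\mu_j(B_j)$.
\item Set $V_j=V_{j+1}+R_ju_j$.
\end{enumerate}
We put hats on these quantities when they are computed in the sample, and omit the hats for their population versions. The estimator and its population value are
\[
\hat\theta=\sum_{\w\in\S}v(\w)\hat\mu_0(\w),\qquad \theta^*=\sum_{\w\in\S}v(\w)\mu_0(\w).
\]

Step 2 is a gradient step for the unit effect in an inverse propensity weighted two-way regression. \citet{AILL24} observe that plugging the usual estimates of unit effects into an augmented IPW estimator destroys double robustness, because those estimates depend on the assignments. The backward pass removes this dependence in expectation. With $m=1$, $\S=\{0,1\}$, $\theta=\tau_t$, and $e_s=\pi_s$, the value $\theta^*$ attains the price in Theorem \ref{thm:exact}; see Appendix \ref{app:forward}.

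\subsection{Consistency of BIPW estimators}

To cover both models and departures from them, take any decomposition
\begin{equation}\label{eq:decomp}
Y_s(\w)=\alpha+\lambda_s(\w)+\zeta_s(\w)+\epsilon_s(\w),\qquad \E[\epsilon_s(\w)\mid H_s,W_s]=0,\qquad \w\in\S,\ s\ge t.
\end{equation}
Here $\lambda_s(\w)$ is constant, and $\alpha$ and $\zeta_s(\w)$ are arbitrary square integrable variables. Let $U$ collect $\alpha$ and all the $\zeta_s(\w)$. We measure the errors of the two models by
\[
\delta_y=\max_{s,\w}\|\zeta_s(\w)\|_2,\qquad \delta_\pi=\max_s\big\|\P(W_s=1\mid H_s,U)-e_s(1)\big\|_4.
\]
The second quantity reflects unobserved confounding as well as a wrong functional form. Let $\varrho=(1-c^{2m})^{1/4}$.

\begin{theorem}\label{thm:product}
For a constant $C$ that depends only on $c$ and $m$,
\[
|\theta^*-\theta|\le C\,\delta_\pi\big(\delta_y+\varrho^{J}\|\alpha\|_2\big).
\]
\end{theorem}

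In $\cD$ with $e_s=\pi_s$, take $\zeta_s(\w)=Y_s(\w)$ and set the other terms to zero. Then $\delta_\pi=0$, and the bias is zero for every $J$. In $\cF$, take $\zeta_s(\w)=0$. The bias is then exponentially small however wrong the working propensity scores are. Theorem \ref{thm:product} extends the product bound of \citet{AILL24} to feedback, and Theorem \ref{thm:exact} shows that an additional term is unavoidable.

\begin{remark}\label{rem:het}
Condition \eqref{eq:decomp} concerns only $\w\in\S$. Running the estimator once with $\S=\{\one\}$ and once with $\S=\{\zero\}$ therefore allows separate unit effects $\alpha(\one)$ and $\alpha(\zero)$. Units may then select on their own gains. This covers every nonseparable model $Y_s(\w)=\lambda_s(\w)+g(\w,\xi,\upsilon_s)$ in which $\xi$ is time-invariant, of any dimension, and the law of $\upsilon_s$ given $(\xi,H_s,W_s)$ depends only on $\xi$.
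\end{remark}

\subsection{Inference on BIPW estimators}

The data generating process and $J$ may change with $n$. The constants $c$, $m$, $k$, and $M$ stay fixed.

\begin{assumption}\label{as:inference}
The outcomes satisfy $|Y_s|\le M$. The working scores $e_s(d\mid H_s;\vartheta)\ge c$ are indexed by $\vartheta\in\mathbb R^k$, and their first two derivatives in $\vartheta$ are bounded by $M$. For some $\vartheta^*$, the estimate satisfies $\hat\vartheta-\vartheta^*=\P_n\psi+o_\P(n^{-1/2})$, where $\E\psi=0$ and $\|\psi\|_4\le M$. Estimates $\hat\psi$ with $\P_n|\hat\psi-\psi|^2=o_\P(1)$ are available.
\end{assumption}

Sample quantities use $\hat\vartheta$, and population quantities use $\vartheta^*$. Fixed working scores correspond to $\psi=0$.

The influence function comes from a forward pass. Set $S_{-1}=0$ and
\begin{equation}\label{eq:forward}
\Gamma_j=R_j\{\eta_j(B_j)-S_{j-1}\},\qquad S_j=S_{j-1}+\Gamma_j,\qquad j=0,\dots,J,
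\end{equation}
where the numbers $\eta_j(\w)$ solve, one at a time, the linear equations
\begin{equation}\label{eq:calib}
\E[\Gamma_jI(B_j=\w)]=v(\w)I(j=0),\qquad \w\in\S.
\end{equation}
With $D_j=-\sum_{s\in\mathcal I_j}\nabla_\vartheta\log e_s(W_s)$, define
\[
\varphi=\sum_{j=0}^J\Gamma_j\{Z_j-\mu_j(B_j)\}+G^\top\psi,\qquad G=\sum_{j=0}^J\E[\Gamma_ju_jD_j].
\]
Let $\hat\varphi$ be the sample version, and let $\hat\sigma^2=\P_n\hat\varphi^2$.

\begin{theorem}\label{thm:inference}
Let Assumption \ref{as:inference} hold and let $J=o(n^{1/4})$. Then $\E\varphi=0$, $\|\varphi\|_4=O(1)$, and
\[
\hat\theta-\theta^*=\P_n\varphi+o_\P(n^{-1/2}),\qquad \P_n(\hat\varphi-\varphi)^2=o_\P(1).
\]
If $\Var(\varphi)$ is bounded away from zero, then $\sqrt n(\hat\theta-\theta)/\hat\sigma$ converges in distribution to $N(0,1)$ in each of the following cases:
\begin{enumerate}
\item[(i)] \eqref{eq:D} holds and the working scores at $\vartheta^*$ equal $\pi_s$;
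\item[(ii)] \eqref{eq:decomp} holds with $\zeta_s(\w)=0$ and $\|\alpha\|_2\le M$, and $\sqrt n\,\varrho^J\to0$.
\end{enumerate}
\end{theorem}

The researcher does not need to know which case holds. Taking $J$ to be a large multiple of $\log n$ meets both conditions on $J$, and the variance stays bounded as $J$ grows. For the difference of the two estimators in Remark \ref{rem:het}, one subtracts the influence functions.

The order $\log n$ is necessary. If $\sqrt{n/T}\,(1-2c)^L\to\infty$, the two laws in Theorem \ref{thm:plus} have effects that differ by more than any multiple of $n^{-1/2}$. No estimator is then root-$n$ consistent under both. When $T\le n^{1-\delta}$ for some $\delta>0$, this forces $L$ to be at least a constant multiple of $\log n$.

\section{Design-robust dynamic specifications}\label{sec:dynamic}

Follow-up periods help because a unit effect persists while a treatment effect does not. We now ask how long treatment effects may last before this distinction is lost. Under overlap $c$, let
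\[
K=\frac12\log\frac1{4c(1-c)},\qquad K'=\log\frac{1-c}{c}.
\]

\begin{theorem}\label{thm:threshold}
With memory $m$ and overlap $c$,
\[
2-4Le^{-Km}\ \le\ \Delta\ \le\ 2\exp\Big\{-\frac12\Big\lfloor\frac Lm\Big\rfloor e^{-Km-K'\sqrt m}\Big\}.
\]
Consequently, for any fixed $\delta\in(0,1)$ and all large $L$,
\[
\Delta\le2\exp(-L^{\delta/2})\ \text{ if }\ m\le(1-\delta)\frac{\log L}{K},\qquad
\Delta\ge2-4L^{-\delta}\ \text{ if }\ m\ge(1+\delta)\frac{\log L}{K}.
\]
The upper bounds also hold for $\Delta^+$, and so do the lower bounds after division by $12T^{3/2}$.
\end{theorem}

One might expect a follow-up much longer than $m$ to be enough. In fact, it must be exponentially long in $m$. An assignment rule that leans toward the majority of the last $m$ treatments remembers $W_t$ for about $e^{Km}$ periods. Over that horizon, the effects of later treatments can imitate a unit effect. In $\cF^+$ with $T=O(L)$, the same threshold separates faster than polynomial decay from at most polynomial decay.

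Models with a lagged outcome have effects that decay geometrically but never end. They fall between the two regimes.

\begin{theorem}\label{thm:fading}
Fix $\gamma\in(0,1)$ and $C_0>0$, and assume overlap $c$. In place of Assumption \ref{as:memory}, suppose that $|Y_s(\w)-Y_s(\w')|\le C_0\gamma^k$ whenever $\w$ and $\w'$ agree in their last $k\ge1$ coordinates. Then, as $L\to\infty$,
\[
\Delta=L^{-\log(1/\gamma)/K+o(1)}.
\]
\end{theorem}

\begin{remark}
The fixed effects model may itself contain a lagged outcome, as in \citet{AB91}. Let $Y_0$ be part of $X_1$, and suppose that $\tilde Y_s(\w)=Y_s(\w)-\beta Y_{s-1}(w_1,\dots,w_{s-1})$ satisfies \eqref{eq:F} with memory $m+1$. If instead $Y$ satisfies \eqref{eq:D} with memory $m$, then $\tilde Y$ satisfies \eqref{eq:D} with memory $m+1$ for every $\beta$. In both cases $\tau_t=\sum_{k<t}\beta^k\tilde\tau_{t-k}$, where $\tilde\tau_s$ is the effect on $\tilde Y_s$. We can apply our functionals to $\tilde Y$, with any choice of $\beta$ that is correct in the fixed effects model. The result is design-valid, and its error in that model is at most $\sum_{k<t}|\beta|^k$ times the upper bound in Theorem \ref{thm:threshold} for memory $m+1$.
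\end{remark}

Exponential decay also survives interactive fixed effects.

\begin{proposition}\label{prop:factor}
Let $m=1$ and assume overlap $c$. For every sequence of nonrandom vectors $f_s$ there is a design-valid functional $\Psi_f$ with the following property. Suppose that \eqref{eq:F} holds with $\alpha^\top f_s$ in place of $\alpha$, where $|\alpha|\le1$ and $|f_s|\le1$. Suppose also that the sum of $f_sf_s^\top$ over any $\ell$ consecutive follow-up periods has smallest eigenvalue at least $\nu$. Then
\[
|\Psi_f-\tau_t|\le2\Big(1-\frac{\nu}{2/c+2\ell^2}\Big)^{\lfloor L/\ell\rfloor/2}.
\]
\end{proposition}

Since $\Psi_f$ is design-valid for every $f$, the factors can be replaced by any functional of the observed law that recovers them in the factor model. Even if they are not identified, the bound applies to plain IPW whenever the observed law is compatible with $\cD$.

\section{Conclusion}

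When treatments respond to past outcomes, the choice between fixed effects and sequential unconfoundedness cannot in general be removed. With short-lived effects and overlap, however, its consequences shrink exponentially with the length of follow-up, and a simple estimator attains the best possible bound. Practically, this gives a reason to keep collecting data after the period of interest, and to assign treatment at random in at least one later period. Some questions remain open. We have not optimized the rate $\varrho$ under misspecified propensity scores or the asymptotic variance, and our bounds for $\cF^+$ with long carryover do not match.

\appendix

\section{The Price of Design Robustness}

\subsection{Setup and preliminaries}

Call a random element $U$ \emph{ignorable} if $\P(W_s=d\mid H_s,U)=\pi_s(d)$ for all $s,d$. A constant is always ignorable, and $\mathcal Y$ is ignorable in $\cD$. For ignorable $U$,
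\begin{equation}\label{eq:peel}
\E\Big[\frac{I(W_s=d)}{\pi_s(d)}\,\Big|\,H_s,U\Big]=1\qquad\text{on }\{\pi_s(d)>0\}.
\end{equation}
Apply this for $s=t,\dots,1$. For any bounded $U$-measurable array $y_t(\w)$, we get
\begin{equation}\label{eq:A}
\E[A\,y_t(W_1,\dots,W_t)\mid U]=y_t(\one)-y_t(\zero),\qquad \E[A\mid U]=0,\qquad \E|A|=2.
\end{equation}
With overlap $c$ and arrays of memory $1$, \eqref{eq:A} also holds for
\[
A'=\frac{W_t}{\pi_t(1)}-\frac{1-W_t}{\pi_t(0)}.
\]

Take the blocks \eqref{eq:blocks} for $j=1,\dots,J$, with $J=\lfloor L/m\rfloor$. Let $q_j:\{0,1\}^m\to[0,\infty)$ be nonrandom. We require $q_j(\w)=0$ unless the probabilities $\pi_s(w_s)$, $s\in\mathcal I_j$, are bounded away from zero. Set $S_0=A$ and
\[
R_j=\frac{q_j(B_j)}{\prod_{s\in\mathcal I_j}\pi_s(W_s)},\qquad S_j=S_{j-1}(1-R_j),\qquad
\Psi_q=\E\Big[AY_t-\sum_{j=1}^JS_{j-1}R_jZ_j\Big].
\]

\begin{lemma}\label{lem:main}
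Under Assumptions \ref{as:memory} and \ref{as:overlap}, $\Psi_q=\tau_t$ in $\cD$, and $\Psi_q=\tau_t+\E[S_J\alpha]$ in $\cF$. With $m=1$ and overlap $c$, the same holds with $A'$ in place of $A$.
\end{lemma}

\begin{proof}
Let $U$ be ignorable, and let $y_s(\w)$ be a bounded $U$-measurable array with memory $m$. Let $H$ be the history at the first period of block $j$. By \eqref{eq:peel}, $\E[R_jI(B_j=\w)\mid H,U]=q_j(\w)$. Since $S_{j-1}$ is a function of $H$, induction from \eqref{eq:A} gives $\E[S_j\mid U]=0$ for all $j$, and
\begin{equation}\label{eq:null}
\E[S_{j-1}R_j\,y_{t+jm}(B_j)\mid U]=\E[S_{j-1}\mid U]\sum_\w q_j(\w)y_{t+jm}(\w)=0.
\end{equation}
Thus $\Psi_q$, computed with $y$ in place of the outcomes, equals $\E[y_t(\one)-y_t(\zero)]$. Taking $U=\mathcal Y$ proves the claim for $\cD$.

In $\cF$, substitute \eqref{eq:F} into $\Psi_q$. The array $\lambda_s(\w)=\E Y_s(\w)-\E\alpha$ is constant and has memory $m$, so it contributes $\tau_t$. The shocks contribute zero, because the weight on $Y_s$ is a function of $(H_s,W_s)$. The coefficient of $\alpha$ is $A-\sum_jS_{j-1}R_j=S_J$.
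\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Upper bound.} Take $m=1$ and $q_j=a_{t+j}$. Then $\Psi_q=\Psi^*$. In each period $s>t$, the weight in \eqref{eq:psi} satisfies $1-R_s\ge0$ and $\E[1-R_s\mid H_s]=\rho_s$. Hence $\E|S_J|=2\prod_{s>t}\rho_s$, and Lemma \ref{lem:main} gives the upper bound in (a). For (b), use $a_s(1)=\inf g_s$ and $a_s(0)=1-\sup g_s$.

\emph{Lower bound.} Fix a protocol as in (b). Let the potential outcomes $Y_s(d)$ be mutually independent with laws $\nu_{s,d}$, and assign treatments by the protocol. This law is in $\cD$. Given $(H_s,W_s)$, the outcome $Y_s$ has law $\nu_{s,W_s}$. Therefore $\P(W_{s+1}=1\mid H_s,W_s)$ is a function $p_{s+1}(W_s)$ of $W_s$ alone. Define
\[
h_T(d)=2d-1,\qquad h_s(d)=h_{s+1}(0)+p_{s+1}(d)\{h_{s+1}(1)-h_{s+1}(0)\}.
\]
Then $|h_s|\le1$, and $\alpha=2W_T-1$ satisfies $\E[\alpha\mid H_s,W_s]=h_s(W_s)$.

Suppose that each $\nu_{s,d}$ has mean $h_s(d)$. Then
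\[
\tau_t=h_t(1)-h_t(0)=2\prod_{s>t}\{p_s(1)-p_s(0)\},\qquad \E[Y_s-\alpha\mid H_s,W_s]=0.
\]
Keep the observed data, but redefine every potential outcome in period $s$ to equal $Y_s$. By the second equality, this gives a law in $\cF$ with $\lambda_s=0$ and no effect. Every design-valid functional errs at this law by $2\prod_{s>t}|p_s(1)-p_s(0)|$.

It remains to choose the laws $\nu_{s,d}$. For a protocol $g_s(W_{s-1})$ we have $p_s=g_s$, and we take the point mass at $h_s(d)$. This proves the first case of (b). The choice $g_s(0)=a_s(1)$, $g_s(1)=1-a_s(0)$, $g_1=a_1(1)+\rho_1/2$ then proves (a).

For a protocol $g_s(Y_{s-1})$, let $\nu_{T,d}$ be the point mass at $2d-1$ and work backward. Fix $\iota\in(0,1)$. Choose $y_0,y_1$ with $g_{s+1}(y_1)-g_{s+1}(y_0)\ge\sup g_{s+1}-\inf g_{s+1}-\iota$. Let $\nu_{s,d}$ put masses $1-\iota$, $\iota x$, and $\iota(1-x)$ on $y_d$, $M$, and $-M$. The mean of $\nu_{s,d}$ minus $h_s(d)$ is affine in $x$. For large $M$ it is negative at $x=0$ and positive at $x=1$, so some $x$ makes it zero. As $\iota\to0$, $p_{s+1}(1)-p_{s+1}(0)$ tends to $\sup g_{s+1}-\inf g_{s+1}$. \qed

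\subsection{Matching an experiment with a model of i.i.d.\ outcomes}

The next lemma gives all our lower bounds for $\cF^+$.

\begin{lemma}\label{lem:embed}
Let $p(\w)=\prod_sp_s(w_s\mid w_{<s})$ be a law on $\{0,1\}^T$ with all $p_s\ge c$. Let $h_s(w_{\le s})$ be functions of memory $m$ that form a mean-zero martingale under $p$. Put $\bar h_s=\max|h_s|$ and $\bar h=\sum_s\bar h_s$, and suppose that $\bar h>0$. There are two laws with outcomes in $\{-1,1\}$ and the same observed law such that:
\begin{enumerate}
\item[(i)] in the first, the treatment path has law $p$ and is independent of the potential outcomes, which have memory $m$ and satisfy $\E[Y_s(\w)]=h_s(\w)/(12\bar h\sqrt T)$;
\item[(ii)] the second is in $\cF^+$, treatment has no effect, outcomes are i.i.d.\ given $\alpha$, and $\P(W_s=d\mid\alpha,H_s)\ge c/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b=\pm1$, let $P_b$ be the mass function of i.i.d.\ signs with mean $b/(2\sqrt T)$, applied to strings of any length. On $\{-1,1\}^T$, the Cauchy--Schwarz inequality gives
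\[
\sum_y\min_bP_b(y)\ge\frac12\Big(\sum_y\sqrt{P_1(y)P_{-1}(y)}\Big)^2=\frac12\Big(1-\frac1{4T}\Big)^T\ge\frac38.
\]
Let $k$ be the probability mass function proportional to $\min_bP_b$. Let $k_s$ be its marginal on $y_{\le s}$, with $k_0=1$. Then $k_s(y_{\le s})\le3P_b(y_{\le s})$ for both $b$. Define
\[
z_s(b,y_{\le s})=b\{k_{s-1}(y_{<s})P_b(y_s)-k_s(y_{\le s})\}.
\]
Both terms in braces lie in $[0,3P_b(y_{\le s})]$, and both sum over $y_s$ to $k_{s-1}(y_{<s})$. Hence
\begin{equation}\label{eq:z}
|z_s|\le3P_b(y_{\le s}),\qquad \sum_{y_s}z_s=0.
\end{equation}
Put $\tilde h_s=h_s/(12\bar h)$ and $\tilde h_0=0$, and define the following functions of $(b,y,\w)$:
\begin{gather*}
N_s=\frac12P_b(y_{\le s})+\sum_{u=1}^s\tilde h_uz_uP_b(y_{u+1},\dots,y_s),\\
M_s^-=N_{s-1}+b\tilde h_sk_{s-1},\qquad M_s^+=N_s+b\tilde h_sk_s.
\end{gather*}
We have $M_0^+=1/2$ and $N_s=N_{s-1}P_b(y_s)+\tilde h_sz_s$. The definition of $z_s$ and the martingale property give, respectively,
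\begin{equation}\label{eq:M}
M_s^-P_b(y_s)=M_s^+,\qquad \sum_{w_s}p_s(w_s\mid w_{<s})M_s^-=M_{s-1}^+.
\end{equation}
By \eqref{eq:z} and $\sum_s\max|\tilde h_s|=1/12$, both $M_s^-$ and $M_{s-1}^+$ lie between $\frac14P_b(y_{<s})$ and $\frac34P_b(y_{<s})$.

\emph{The second law.} Draw $b$ uniformly and set $\alpha=b/(2\sqrt T)$. In period $s$, draw $W_s=w_s$ with probability $p_s(w_s\mid w_{<s})M_s^-/M_{s-1}^+$. These probabilities depend only on $b$ and the past. They sum to one by \eqref{eq:M} and are at least $c/3$. Then draw $Y_s$ from $P_b$, and let all potential outcomes in period $s$ equal $Y_s$. This law satisfies (ii). By \eqref{eq:M}, the probability of $(b,y,\w)$ telescopes to $p(\w)M_T^+$. Summing over $b$, the observed law is $p(\w)Q(y\mid\w)$, where
\[
Q(y\mid\w)=Q_0(y)+\sum_s\tilde h_s(\w)Q_s(y),\qquad Q_0=\frac12\sum_bP_b,\qquad Q_s(y)=\sum_bz_s(b,y_{\le s})P_b(y_{>s}).
\]

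\emph{The first law.} We construct potential outcomes whose vector under each path $\w$ has law $Q(\cdot\mid\w)$. By \eqref{eq:z}, $Q_s(y)=y_sn_s(y_{-s})$ for some function $n_s$ of the other coordinates. With $r_s=\bar h_s/(12\bar h)$, \eqref{eq:z} also gives $\sum_sr_s|n_s(y_{-s})|\le Q_0(y)/2$. Draw one of the following types.
\begin{itemize}
\item Type $y$ has probability $Q_0(y)-\sum_sr_s|n_s(y_{-s})|$. Its outcomes are $y$ under every path.
\item Type $(s,y_{-s})$ has probability $2r_s|n_s(y_{-s})|$. Its outcomes outside period $s$ are $y_{-s}$ under every path. With an independent $\xi$ uniform on $[-1,1]$, it has $Y_s(\w)=1$ if $\xi\le\mathrm{sign}(n_s(y_{-s}))\,h_s(\w)/\bar h_s$, and $Y_s(\w)=-1$ otherwise.
\end{itemize}
These probabilities are nonnegative and sum to one. Under path $\w$, type $(s,y_{-s})$ contributes $r_s|n_s(y_{-s})|+\tilde h_s(\w)Q_s(y)$ to the probability of $y$. The total is therefore $Q(y\mid\w)$. Drawing the treatment path independently from $p$ reproduces the observed law above.

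Finally, $\sum_yy_sQ_u(y)=0$ for $u=0$ by symmetry, and for $u\notin\{0,s\}$ by \eqref{eq:z}. For $u=s$,
\[
\sum_yy_sQ_s(y)=\sum_bb\Big\{\frac b{2\sqrt T}-\sum_yy_sk(y)\Big\}=\frac1{\sqrt T}.
\]
Thus $\E[Y_s(\w)]=\tilde h_s(\w)/\sqrt T$, which proves (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:plus}}

Write $\rho=1-2c$. For the lower bound, let $W_1$ be a fair coin, and let each later treatment repeat the previous one with probability $1-c$. Then $h_s=\rho^{T-s}(2W_s-1)$ is a mean-zero martingale with $\bar h\le1/(2c)$. The two laws in Lemma \ref{lem:embed} have effects that differ by $2\rho^L/(12\bar h\sqrt T)\ge c\rho^L/(3\sqrt T)$.

For the upper bound, use Lemma \ref{lem:main} with $A'$ and $q_j\equiv2c(1-c)$. Index $R$ and $S$ by calendar time, so that $S_t=A'$. Then
\[
|1-R_s|\le\rho,\qquad \E[1-R_s\mid H_s]=\rho^2,\qquad |S_s|\le\rho^{s-t}/c.
\]
Let $\epsilon_s$ be the realized shock. The variable $\alpha+\epsilon_s=Y_s-\lambda_s(W_s)$ is a function of the data through period $s$ and is bounded by $3$. For $s<t$ we have $\E[S_T(\alpha+\epsilon_s)]=0$, because $\E[A'\mid H_t]=0$. For $s\ge t$,
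\[
|\E[S_T(\alpha+\epsilon_s)]|=\rho^{2(T-s)}|\E[S_s(\alpha+\epsilon_s)]|\le3\rho^L\rho^{T-s}/c.
\]
In $\cF^+$ the shocks are martingale differences, so their average $\bar\epsilon$ over all $T$ periods has $\|\bar\epsilon\|_2\le2/\sqrt T$. Averaging over $s$ gives
\[
|\E[S_T\alpha]|\le\frac{3\rho^L}{2c^2T}+\E|S_T\bar\epsilon|\le\frac{3\rho^L}{2c^2T}+\frac{2\rho^L}{c\sqrt T}\le\frac{3\rho^L}{c^2\sqrt T}.
\]
This proves the upper bound. \qed

\section{Statistical Properties of BIPW Estimators}

We use the notation of Section \ref{sec:unknown} and write $I_{j\w}=I(B_j=\w)$. Sums over $\w$ run over $\S$, and $\mu_j=\eta_j=0$ outside $\S$. Let $\omega=c^{2m}$. By overlap, the conditional mean of $R_jI_{j\w}$ given the history at the start of block $j$ is at least $\omega$. All population quantities are therefore well defined. Constants $C$ do not depend on $j$, $J$, or $n$.

\subsection{A non-stochastic identity and a contraction}\label{app:forward}

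\begin{lemma}\label{lem:identity}
Let $(\Gamma_j,S_j)$ follow \eqref{eq:forward} with any weights $R_j$ and numbers $\eta_j$. Let $u_j=Z_j-V_{j+1}-\mu_j(B_j)$ and $V_j=V_{j+1}+R_j'u_j$, with $V_{J+1}=0$ and any weights $R_j'$ and numbers $\mu_j$. Then
\[
\sum_j\Gamma_j\{Z_j-\mu_j(B_j)\}=\sum_j\eta_j(B_j)R_j'u_j+\sum_j(R_j-R_j')\{\eta_j(B_j)-S_{j-1}\}u_j.
\]
\end{lemma}

\begin{proof}
The terms $S_jV_{j+1}-S_{j-1}V_j=\Gamma_jV_{j+1}-S_{j-1}R_j'u_j$ sum to zero. The left side of the claim equals $\sum_j\Gamma_j(V_{j+1}+u_j)$, and hence equals $\sum_j(S_{j-1}R_j'+\Gamma_j)u_j$. Substitute the definition of $\Gamma_j$.
\end{proof}

The regressions impose $\E[R_jI_{j\w}u_j]=0$. Taking $R'=R$ in Lemma \ref{lem:identity} and using \eqref{eq:calib}, in the population and in the sample, we obtain
\begin{equation}\label{eq:linear}
\theta^*=\sum_j\E[\Gamma_jZ_j],\qquad \hat\theta=\sum_j\P_n[\hat\Gamma_jZ_j].
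\end{equation}
Suppose that $m=1$, $\S=\{0,1\}$, $v(1)=-v(0)=1$, and $e_s=\pi_s$. Then $\Gamma_0=A'$, and $\eta_j=0$ for $j\ge1$. So $\theta^*$ is the functional of Lemma \ref{lem:main} with $A'$ and $q_j\equiv c$, and its error in $\cF$ is at most $2(1-2c)^J$. With $J=L$, this is $\Delta$.

\begin{lemma}\label{lem:contract}
For all $j$ and $\w\in\S$, $|S_j|$ and $|\eta_j(\w)|$ are at most $2/\omega$, and $\|\eta_j(\w)-S_{j-1}\|_4+\|\Gamma_j\|_4\le C\varrho^j$. If $|Y_s|\le M$, then $\mu_j$, $V_j$, and $u_j$ are bounded by $CM$.
\end{lemma}

\begin{proof}
We have $\eta_0(\w)=v(\w)/\E[R_0I_{0\w}]$. For $j\ge1$, $\eta_j(\w)$ is the mean of $S_{j-1}$ with weights $R_jI_{j\w}$. Also $S_j=(1-R_j)S_{j-1}+R_j\eta_j(B_j)$ is a convex combination. This gives the first claim.

For $j\ge1$, put $X=S_{j-1}-\eta_j(B_j)$. Then $\E[R_jI_{j\w}X]=0$ for each $\w$. So $\E S_j=\E S_{j-1}$, and for any $\w\in\S$,
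\[
\Var(S_{j-1})-\Var(S_j)=\E[R_j(2-R_j)X^2]\ge\E[R_jI_{j\w}\{S_{j-1}-\eta_j(\w)\}^2]\ge\omega\Var(S_{j-1}).
\]
Hence $\Var(S_j)\le C\varrho^{4j}$. Since $|\eta_j(\w)-\E S_{j-1}|\le\Var(S_{j-1})^{1/2}/\omega$, we get $\|\eta_j(\w)-S_{j-1}\|_2\le C\varrho^{2j}$. The inequality $\|\cdot\|_4^2\le\|\cdot\|_\infty\|\cdot\|_2$ gives the second claim.

By \eqref{eq:linear}, $|\theta^*|\le M\sum_j\|\Gamma_j\|_4\le CM$. Applying this with block $j$ as the first block, and $v$ the indicator of $\w$, gives $|\mu_j(\w)|\le CM$. The bounds on $V_j$ and $u_j$ follow because $V_j=(1-R_j)V_{j+1}+R_j\{Z_j-\mu_j(B_j)\}$ is a convex combination.
\end{proof}

\subsection{Proof of Theorem \ref{thm:product}}

Substitute \eqref{eq:decomp} into \eqref{eq:linear}. The shocks drop out, because $\Gamma_jI_{j\w}$ is a function of $(H_s,W_s)$ for $s=t+jm$. Define
\[
b_j=\E[S_j\mid U]-\E S_j,\qquad g_{j\w}=\E[\Gamma_jI_{j\w}\mid U]-\E[\Gamma_jI_{j\w}].
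\]
By \eqref{eq:calib},
\begin{equation}\label{eq:bias}
\theta^*-\theta=\E[b_J\alpha]+\sum_{j,\w}\E[g_{j\w}\,\zeta_{t+jm}(\w)].
\end{equation}

Now $\Gamma_jI_{j\w}$ is $X=\eta_j(\w)-S_{j-1}$ times the $m$ factors $cI(W_s=w_s)/e_s(w_s)$, each of which lies in $[0,1]$. The mean of such a factor given $(H_s,U)$ differs from $c$ by at most $|\P(W_s=1\mid H_s,U)-e_s(1)|$. Replace the factors by $c$ one at a time, starting from the last. By H\"older's inequality and Lemma \ref{lem:contract},
\[
\big\|\E[\Gamma_jI_{j\w}\mid U]-c^m\E[X\mid U]\big\|_2\le m\delta_\pi\|X\|_4\le C\delta_\pi\varrho^j.
\]
Centering gives $\|g_{j\w}+c^mb_{j-1}\|_2\le C\delta_\pi\varrho^j$. Since $b_j=b_{j-1}+\sum_\w g_{j\w}$ and $b_{-1}=0$,
\[
\|b_j\|_2\le(1-|\S|c^m)\|b_{j-1}\|_2+C\delta_\pi\varrho^j.
\]
As $0\le1-|\S|c^m\le1-c^m<\varrho$, both $\|b_j\|_2$ and $\|g_{j\w}\|_2$ are at most $C\delta_\pi\varrho^j$. Apply the Cauchy--Schwarz inequality in \eqref{eq:bias} and sum the geometric series. \qed

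\subsection{Proof of Theorem \ref{thm:inference}}

Let $N=J+1$ and $r_n=|\hat\vartheta-\vartheta^*|=O_\P(n^{-1/2})$. Write $\|\cdot\|_{\max}$ for the largest absolute value over sample units. By \eqref{eq:calib} and \eqref{eq:linear}, $\E\varphi=0$. By Lemma \ref{lem:contract}, $|G|$ and $\|\varphi\|_4$ are bounded.

\emph{Step 1: stability of the recursions.} We have $\|\hat R_j-R_j\|_{\max}\le Cr_n$. By Hoeffding's inequality, with probability tending to one, $\P_n[\hat R_jI_{j\w}]\ge\omega/2$ for all $j$ and $\w$. We work on this event. Subtracting \eqref{eq:calib} from its sample version gives
\[
\P_n\big[\hat R_jI_{j\w}\{(\hat\eta_j-\eta_j)(\w)-(\hat S_{j-1}-S_{j-1})\}\big]=-(\P_n-\E)[\Gamma_jI_{j\w}]+O(r_n).
\]
Put $\chi_j=r_n+\sum_\w|(\P_n-\E)[\Gamma_jI_{j\w}]|$. Then $|\hat\eta_j(\w)-\eta_j(\w)|\le\|\hat S_{j-1}-S_{j-1}\|_{\max}+C\chi_j$. Moreover,
\[
\hat S_j-S_j=(1-\hat R_j)(\hat S_{j-1}-S_{j-1})+\hat R_j(\hat\eta_j-\eta_j)(B_j)+(\hat R_j-R_j)\{\eta_j(B_j)-S_{j-1}\}.
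\]
Hence $\|\hat S_j-S_j\|_{\max}\le\|\hat S_{j-1}-S_{j-1}\|_{\max}+C\chi_j$.

For the backward recursion, put $\chi_j'=r_n+\sum_\w|\P_n[R_jI_{j\w}u_j]|$. The normal equations give $|\hat\mu_j(\w)-\mu_j(\w)|\le\|\hat V_{j+1}-V_{j+1}\|_{\max}+C\chi_j'$. Also,
\[
\hat V_j-V_j=(1-\hat R_j)(\hat V_{j+1}-V_{j+1})-\hat R_j(\hat\mu_j-\mu_j)(B_j)+(\hat R_j-R_j)u_j,
\]
so $\|\hat V_j-V_j\|_{\max}\le\|\hat V_{j+1}-V_{j+1}\|_{\max}+C\chi_j'$.

Each empirical term in $\chi_j$ and $\chi_j'$ is an average of bounded mean-zero variables. By Markov's inequality, $\sum_j(\chi_j+\chi_j')=O_\P(N/\sqrt n)$. Thus the errors in $\hat\eta_j$, $\hat S_j$, $\hat\Gamma_j$, $\hat\mu_j$, and $\hat u_j$ are all $O_\P(N/\sqrt n)$, uniformly over $j$ and over units.

\emph{Step 2: expansion.} Apply Lemma \ref{lem:identity} with the sample forward recursion and the population backward recursion, and average over units. By \eqref{eq:linear} and the sample version of \eqref{eq:calib},
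\[
\hat\theta-\theta^*=\sum_{j,\w}\hat\eta_j(\w)\P_n[R_jI_{j\w}u_j]+\sum_j\P_n\big[(\hat R_j-R_j)\{\hat\eta_j(B_j)-\hat S_{j-1}\}u_j\big].
\]
By Step 1, removing the hats from $\hat\eta$ and $\hat S$ changes the right side by $O_\P(N^2/n)$. By Lemma \ref{lem:identity} with $R'=R$, the first sum then equals $\P_n\sum_j\Gamma_j\{Z_j-\mu_j(B_j)\}$. In the second sum, use $\hat R_j-R_j=R_jD_j^\top(\hat\vartheta-\vartheta^*)+O(r_n^2)$. That sum then equals $G^\top(\hat\vartheta-\vartheta^*)+O_\P(N/n)$. Since $N^2/n=o(n^{-1/2})$, the expansion follows.

\emph{Step 3: coverage.} By Step 1, the plug-in version of $\sum_j\Gamma_j\{Z_j-\mu_j(B_j)\}$ has maximal error $O_\P(N^2/\sqrt n)=o_\P(1)$. Since $D_j$ is bounded and Lipschitz in $\vartheta$, the same bound holds for $|\hat G-G|$. With Assumption \ref{as:inference}, this gives $\P_n(\hat\varphi-\varphi)^2=o_\P(1)$. The fourth moment bound then yields $\hat\sigma^2-\Var(\varphi)=o_\P(1)$, as well as Lyapunov's condition for $\P_n\varphi$. In cases (i) and (ii), Theorem \ref{thm:product} gives $\sqrt n(\theta^*-\theta)\to0$. \qed

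\section{Proofs for Dynamic Specifications}

\subsection{Proof of Theorem \ref{thm:threshold}}

\emph{Upper bound.} Let $\kappa=e^{-Km-K'\sqrt m}$, and use Lemma \ref{lem:main} with $q_j\equiv\kappa2^{-m}$. Then $R_j=\kappa r_j$, where $r_j=\prod_{s\in\mathcal I_j}\{2\pi_s(W_s)\}^{-1}$. Condition on the history $H$ at the start of block $j$. Since $\E[r_j\mid H]=1$, $r_j$ is the density of a probability measure $\tilde\P$. Under $\tilde\P$, each $W_s$ in the block is a fair coin given $H_s$.

Under $\tilde\P$, the term $-\log\{2\pi_s(W_s)\}$ has conditional mean $-\frac12\log\{4\pi_s(0)\pi_s(1)\}\le K$. It differs from this mean by $\frac12|\log\{\pi_s(1)/\pi_s(0)\}|\le K'/2$. Chebyshev's inequality for the sum of these martingale differences gives
\[
\tilde\P(\kappa r_j>1)=\tilde\P(\log r_j>Km+K'\sqrt m)\le1/4.
\]
Since $|1-x|\le1-x+2xI(x>1)$ for $x\ge0$,
\begin{equation}\label{eq:l1}
\E\big[|1-R_j|\ \big|\ H\big]\le1-\kappa+2\kappa\,\tilde\P(\kappa r_j>1)\le1-\frac\kappa2,\qquad\text{so}\qquad\E|S_j|\le2\Big(1-\frac\kappa2\Big)^j.
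\end{equation}
Taking $j=J$ proves the upper bound on $\Delta$. Clearly $\Delta^+\le\Delta$.

\emph{Lower bound.} Let $W_1,\dots,W_t$ be independent fair coins. For $t<s\le T+1$, define a recommended treatment $W_s^\circ$. If $s\le t+m$, it is $W_t$. Otherwise it is the majority of $W_{s-m},\dots,W_{s-1}$, with ties resolved in favor of $W_{s-1}$. For $t<s\le T$, let $W_s$ deviate from $W_s^\circ$ independently with probability $c$. Put
\[
\alpha=2W_{T+1}^\circ-1,\qquad h_s=\E[\alpha\mid W_1,\dots,W_s].
\]
The evolution after period $s$ depends only on the last $m$ treatments, so $h_s$ has memory $m$. By symmetry, $\E\alpha=0$.

Suppose that $W_{T+1}^\circ\ne W_t$, and let $s$ be the first period with $W_s^\circ\ne W_t$. Then at least half of the preceding $m$ treatments deviated from their recommendations. There are at most $L$ possible values of $s$. By Chernoff's bound, at least $m/2$ deviations in $m$ given periods have probability at most $\{4c(1-c)\}^{m/2}=e^{-Km}$. Hence
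\[
h_t(\one)-h_t(\zero)\ge2-4Le^{-Km}.
\]
The nonrandom potential outcomes $Y_s(\w)=h_s(\w)$ define a law in $\cD$ with this effect. The observed data satisfy $\E[Y_s-\alpha\mid H_s,W_s]=0$. As in the proof of Theorem \ref{thm:exact}, they are also generated by a law in $\cF$ with no effect. This bounds $\Delta$ from below. For $\Delta^+$, apply Lemma \ref{lem:embed} and use $\bar h\le T$.

The two consequences follow by substitution. In the first, $\frac12\lfloor L/m\rfloor\kappa\ge L^{\delta-o(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:fading}}

For the lower bound, take the preceding pair of laws with $m=\lceil\log(4L)/K\rceil$, so that their effects differ by at least $1$. Multiply the outcomes and $\alpha$ by $\min(1,C_0/2)\gamma^m$. Both laws then satisfy the decay condition, and $\gamma^m\ge\gamma(4L)^{-\log(1/\gamma)/K}$.

For the upper bound, use $\Psi_q$ from the preceding proof, with a block length $m$ to be chosen. In Lemma \ref{lem:main}, memory was used only in \eqref{eq:null}. For an array that satisfies the decay condition, replace $y_{t+jm}(W_1,\dots,W_{t+jm})$ by $y_{t+jm}(\zero,B_j)$, to which \eqref{eq:null} applies. By \eqref{eq:l1}, the total error from this replacement is at most
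\[
C_0\gamma^m\sum_j\E[|S_{j-1}|R_j]=C_0\gamma^m\kappa\sum_j\E|S_{j-1}|\le4C_0\gamma^m.
\]
Both the potential outcomes and the constants $\lambda_s(\w)$ satisfy the decay condition. So $|\Psi_q-\tau_t|$ is at most $4C_0\gamma^m$ in $\cD$, and at most $4C_0\gamma^m+\E|S_J|$ in $\cF$.

Let $\Psi$ equal $\E[AY_t]$ at observed laws generated by $\cD$, and $\Psi_q$ at all others. This functional is design-valid, and its error in $\cF$ is at most $8C_0\gamma^m+\E|S_J|$. With $m=\lfloor(1-\delta)(\log L)/K\rfloor$, the error is $O(L^{-(1-\delta)\log(1/\gamma)/K})$. Since $\delta>0$ is arbitrary, the result follows. \qed

\subsection{Proof of Proposition \ref{prop:factor}}

Let $R_s=c/\pi_s(W_s)\in[c,1]$. Define vectors $S_t=Af_t$ and $S_s=S_{s-1}-R_sf_sf_s^\top S_{s-1}$, and set
\[
\Psi_f=\E\Big[AY_t-\sum_{s>t}R_s(f_s^\top S_{s-1})Y_s\Big].
\]
As in Lemma \ref{lem:main}, $\E[S_s\mid U]=0$ for every ignorable $U$. The argument given there shows that $\Psi_f=\tau_t$ in $\cD$, and that $\Psi_f=\tau_t+\E[S_T^\top\alpha]$ in the factor model.

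The rest is the usual persistent excitation argument \citep{AJ82}. Consider the periods $s=u+1,\dots,u+\ell$, and let $\mathcal E=\sum_sR_s(f_s^\top S_{s-1})^2$. Since $R_s|f_s|^2\le1$, we have $|S_{u+\ell}|^2\le|S_u|^2-\mathcal E$. By the Cauchy--Schwarz inequality, $|S_{s-1}-S_u|^2\le\ell\mathcal E$. Therefore
\[
\nu|S_u|^2\le\sum_s(f_s^\top S_u)^2\le\frac{2\mathcal E}c+2\ell^2\mathcal E.
\]
Every $\ell$ periods thus multiply $|S_u|^2$ by at most $1-\nu/(2/c+2\ell^2)$. The claim follows from $\E|S_t|\le2$. \qed

\end{document}
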